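# Leximin Division of Electricity Beyond Trees: A Near-Linear FPTAS for Bounded Treewidth and Hardness for General Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a power station cannot serve all households at once, they must take turns, and those served at any moment must be connected to the station. Hartman, Baghel and Segal-Halevi gave a Fully Polynomial-Time Approximation Scheme (FPTAS) for leximin when the network is a tree and utilities are uniform. They conjectured that it extends to more general graphs.

We obtain the same guarantee on networks of treewidth $w$, with utilities, demands and supply that may change between $m$ periods. For $n$ households, our algorithm uses $2^{O(w)}\tilde O(nm/\epsilon^4)$ arithmetic operations and returns the allocation in compressed form. It also yields an FPTAS for the Nash welfare.

We then show how far such an extension can go, assuming $\mathrm P\ne\mathrm{NP}$. A minor-closed class of networks admits an FPTAS for leximin if and only if its treewidth is bounded. On general networks, with demands encoded in binary, no constant approximation factor is achievable in polynomial time.

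## 1 Introduction

An operator who is short of electricity must decide who is disconnected, and when. The wiring restricts this decision: a remote household can be served only together with a chain of households that links it to the station. Hartman, Baghel and Segal-Halevi [1] studied how to make the decision fairly under the leximin rule. They showed that the exact problem is NP-hard, and gave an FPTAS for tree networks in which households care only about their total connection time.

Their work leaves open what happens when the network has cycles, when households prefer some hours to others, and when the objective is the Nash welfare. It also leaves open how fast the problem can be solved. Their algorithm runs the ellipsoid method in each of $n$ rounds, and each call to its oracle fills a table that can have order $n^3/\epsilon$ cells.

**Contributions.** Our main result (Theorem 3) is a deterministic algorithm that computes a $(1-\epsilon)$-leximin-approximation, in exactly the sense of [1], using
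$$2^{O(w)}\cdot\tilde O(nm/\epsilon^4)$$
arithmetic operations. Here $w$ is the treewidth, and $m$ is the number of periods on which utilities, demands and supply are constant. The notation $\tilde O$ hides factors polylogarithmic in $nm/\epsilon$. The supply is never exceeded, and the output is given in a compressed form described in Section 2. The setting of [1] is the case $w=m=1$, where the bound is $\tilde O(n/\epsilon^4)$. For the Nash welfare, $\epsilon^{-4}$ improves to $\epsilon^{-3}$.

Our lower bounds hold already for one period and uniform utilities. Unless $\mathrm P=\mathrm{NP}$, planar networks have no FPTAS (Theorem 1). Hence the main result covers every minor-closed class that has one. Under the Exponential Time Hypothesis (ETH), its factor $2^{O(w)}$ cannot be replaced by $2^{o(w)}$. Finally, on general networks with binary-encoded demands, every constant approximation factor is NP-hard (Theorem 2). Thus the FPTAS for arbitrary graphs suggested in [1] does not exist unless $\mathrm P=\mathrm{NP}$.

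### 1.1 Related Work

**Electricity and leximin.** Baghel, Ravsky and Segal-Halevi [4] study egalitarian connection times without a network. The FPTAS of [1] uses the reduction from leximin to weighted-utilitarian optimization of Hartman et al. [2], which builds on Kawase and Sumita [5]. Our algorithm does not use this reduction.

**Knapsack with connectivity.** Dey, Kolay and Singh [3] approximate Connected Knapsack in time $2^{O(w\log w)}\mathrm{poly}(n,1/\epsilon)$. Rooting their dynamic program and combining it with [2] is a natural route to some polynomial bound for fixed $w$. The point of Theorem 3 is the near-linear bound, together with the single-exponential dependence on $w$.

Connected Knapsack is strongly NP-hard [3], and Kortsarz and Nutov [7] proved $\Omega(\log\log n)$ hardness for the closely related Maximum Covering Tree problem. These results do not directly imply hardness for leximin, because a fair allocation must also serve the vertices that a knapsack solution leaves out. Our reductions overcome this obstacle. Theorem 2 reuses the recursive graph of [7].

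**Algorithmic tools.** Repeatedly serving a set of nearly maximum price is the idea behind Lagrangian covering algorithms [8] and gradient scheduling [9]. Lazy updates of prices were used by Young [10] and by Chekuri and Quanrud [11]. Backurs, Indyk and Schmidt [12] used approximate tables to obtain near-linear algorithms on trees. We combine these ideas with the representative sets of Bodlaender et al. [13], and perform the lazy updates inside a dynamic program whose entries change with the prices.

## 2 Model

The agents are $N=\{1,\dots,n\}$. The network is a graph $G$ on $N\cup\{s\}$, where $s$ is the power station. Time is divided into $m$ periods. In period $t$, the supply is $S_t$ and agent $i$ has demand $d_{it}>0$. All numbers are rational.

**Configurations.** A set $C\subseteq N$ is *feasible in period $t$* if $\sum_{i\in C}d_{it}\le S_t$ and $G[C\cup\{s\}]$ is connected. A *plan* chooses a feasible configuration for every period. We view it as a set $P$ of pairs $(i,t)$.

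**Utilities.** Agent $i$ gains $a_{it}\ge0$ from being connected throughout period $t$, and a proportional amount from part of that period. For a set $P$ of pairs, let $u_i(P)=\sum_{t:(i,t)\in P}a_{it}$. The *basic model*, studied in [1], has $m=1$ and $a_{i1}=1$ for all $i$.

**Solutions.** An *allocation* $\mathbf x$ is a distribution over plans. It is implemented by giving plan $P$ a fraction $x_P$ of every period, so $u_i(\mathbf x)=\sum_P x_Pu_i(P)$. This loses no generality: any schedule defines a distribution over configurations in each period, and the product of these distributions gives the same utilities.

Let $Q_i$ be the plan that, in each period, serves a minimum-demand path from $s$ to $i$ if such a path fits the supply, and serves nobody otherwise. In the latter case $i$ cannot be served in that period at all, and we reset $a_{it}$ to $0$. Put
$$b_i=u_i(Q_i)=\sum_t a_{it},\qquad N^+=\{i:b_i>0\}.$$
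All the plans $Q_i$ are described by $m$ shortest-path trees. Agents outside $N^+$ always have utility $0$. We assume $N^+\ne\emptyset$.

**Representation.** Listing configurations explicitly can require $\Omega(n^2)$ space, even on a tree. For instance, take a path of $n/2$ agents that ends in $n/2$ leaves, any one but no two of which can be served. Our algorithm therefore lets plans share their common parts through pointers. Each plan can be written out in $O(nm)$ time. The lower bounds apply to any output format that can be expanded in polynomial time.

**Example.** In the basic model, let $G$ be the cycle $s,1,2,3,s$, with unit demands and supply $2$. Serving each pair of agents for a third of the time gives everyone utility $2/3$. On every spanning tree of $G$, some agent gets at most $1/2$.

### 2.1 Fairness Measurements

Write $\mathbf u\succeq\mathbf u'$ if, after both vectors are sorted in non-decreasing order, $\mathbf u$ is lexicographically at least $\mathbf u'$. Following [1, 2], for $\alpha\in(0,1]$ an allocation $\mathbf x$ is an *$\alpha$-leximin-approximation* if $\mathbf u(\mathbf x)\succeq\alpha\,\mathbf u(\mathbf x')$ for every allocation $\mathbf x'$. An FPTAS achieves $\alpha=1-\epsilon$ in time polynomial in the input size and $1/\epsilon$.

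The *Nash welfare* is the geometric mean of the utilities in $N^+$. The *egalitarian welfare* is $\lambda(\mathbf x)=\min_{i\in N^+}u_i(\mathbf x)$. Its maximum $\lambda^*$ is positive, as a mixture of the plans $Q_i$ shows.

**Lemma 1.** *If $\lambda(\mathbf x)>\alpha\lambda^*$, then $\mathbf x$ is an $\alpha$-leximin-approximation. Conversely, every $\alpha$-leximin-approximation satisfies $\lambda(\mathbf x)\ge\alpha\lambda^*$.*

*Proof.* The sorted utility vector of any allocation $\mathbf x'$ starts with $n-|N^+|$ zeros, followed by $\lambda(\mathbf x')$. Both claims follow by comparing this coordinate. ∎

## 3 Approximating Leximin Is Hard on Planar and General Networks

All instances in this section belong to the basic model.

### 3.1 Planar Networks

**Theorem 1.** *Unless $\mathrm P=\mathrm{NP}$, there is no FPTAS for leximin on planar networks. Under ETH, no algorithm computes a $(1-\epsilon)$-leximin-approximation on networks of treewidth $w$ in time $2^{o(w)}\mathrm{poly}(n/\epsilon)$. Both claims hold even for polynomially bounded integer demands.*

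*Proof.* In unweighted Steiner Tree we are given a graph $H$, a set $R$ of $k\ge2$ terminals and an integer $q\le |V(H)|$. The question is whether some connected set of at most $q$ vertices contains $R$. This is NP-hard on planar graphs: subdivide the edges of an instance of planar Connected Vertex Cover [16], and make the new vertices terminals.

Fix a terminal $o$, and let $h_v$ be the number of vertices on a shortest path from $o$ to $v$. Delete all vertices with $h_v>q$, and answer "no" if a terminal is deleted. Let $p$ be the number of remaining vertices.

Give every vertex demand $1$, join $s$ to $o$, and set the supply to $S=q+k$. Attach to each terminal a *light leaf* of demand $1$. Attach to each vertex $v$ of $H$ a *heavy leaf* of demand $S-h_v$. These steps preserve planarity, and every agent lies in $N^+$.

A feasible configuration that contains the heavy leaf of $v$ consists of exactly that leaf and a shortest path to $v$. Hence $p$ configurations cover all agents other than the light leaves. If the answer is "yes", one more configuration covers all light leaves, so $\lambda^*\ge1/(p+1)$.

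If the answer is "no", no feasible configuration contains all light leaves. Give price $1$ to each heavy leaf and $1/(k-1)$ to each light leaf. Every feasible configuration then has price at most $1$, so
$$\lambda^*\le\frac1{p+k/(k-1)}<\frac{1-\epsilon}{p+1}\qquad\text{for }\epsilon=\frac1{k(p+1)}.$$
By Lemma 1, a $(1-\epsilon)$-leximin-approximation distinguishes the two cases.

For the second claim, recall that under ETH, Vertex Cover cannot be solved in time subexponential in the total number of vertices and edges [17]. Given a graph, subdivide its edges, add one vertex adjacent to all original vertices, and make all new vertices terminals. The non-terminals of a smallest connected set containing the terminals form a minimum vertex cover. Thus Steiner Tree has no $2^{o(p)}$ algorithm. Our network has $O(p)$ vertices and $1/\epsilon=O(p^2)$, which proves the claim. ∎

### 3.2 General Networks

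The gap above is small because most of the time is spent on serving non-terminals. To remove this overhead, we let many copies of the hard instance share it. The copies are placed at widely separated scales of demand. A single path can then visit all of them, but no configuration can serve terminals in two of them.

**Lemma 2.** *Let $H$ be a graph on $L$ vertices with positive integer demands $d_v$ and a nonempty set $R$ of terminals. Let $J$ be an integer larger than the demand of every non-terminal. Suppose that some connected set of demand at most $J$ contains $R$ and a non-terminal.*

*One can construct in polynomial time an electricity instance with $O(L^2)$ agents such that any $\alpha$-leximin-approximation yields, in polynomial time, a connected set in $H$ of demand at most $J$ with at least $\alpha|R|/2$ terminals.*

*Proof.* Put $\Lambda=2J+1$ and $J_j=J\Lambda^j$. Take copies of $H$, called *layers* $0,\dots,L$. The copy $v_j$ of $v$ in layer $j$ has demand $d_v\Lambda^j$.

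For each non-terminal $v$ and each $1\le j\le L$, add an agent $\ell_{v,j}$, called a *link*. It is adjacent to $v_j$ and $v_{j-1}$, and its demand is
$$J_j-J_{j-1}-d_v\Lambda^j\ \ge\ \Lambda^j-J_{j-1}\ >\ J_{j-1}.\tag{1}$$
Join $s$ to $v_L$ for every non-terminal $v$, and set the supply to $J_L$.

The *lane of $v$ to layer $j$* is the path $v_L,\ell_{v,L},\dots,v_{j+1},\ell_{v,j+1}$, which is empty if $j=L$. It contains no terminals, and its demand is $J_L-J_j$.

*The optimum is large.* For each non-terminal $v$, take its lane to layer $0$ together with $v_0$. These are at most $L-1$ feasible configurations, and they cover all links and non-terminals. Next, for each $j$, take the copy in layer $j$ of the promised connected set, together with the lane to layer $j$ of one of its non-terminals. These $L+1$ feasible configurations cover all terminals. Thus $N^+=N$ and $\lambda^*\ge1/(2L)$.

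*Configurations follow lanes.* We claim that if a feasible configuration $C$ meets layer $j$, then its part above layer $j$ is exactly one lane to that layer. We use downward induction on $j$. The case $j=L$ is trivial.

Suppose that $C$ meets layer $j-1$. A path in $C$ from $s$ enters that layer through $v_j$ and $\ell_{v,j}$, for some $v$. By induction, the part of $C$ above layer $j$ is a lane of demand $J_L-J_j$. After also paying for $v_j$ and $\ell_{v,j}$, only $J_{j-1}$ remains. This is too little for another link $\ell_{v',j}$, by (1). It is also too little for another vertex of layer $j$, since $\Lambda^j>J_{j-1}$. By connectivity the lane is that of $v$, and the claim follows.

*Extraction.* By Lemma 1, an $\alpha$-leximin-approximation gives utility at least $\alpha/(2L)$ to each of the $L|R|$ terminals in layers $0,\dots,L-1$. Hence some configuration $C$ in its support contains at least $\alpha|R|/2$ of them.

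Let $j<L$ be the lowest layer that $C$ meets. By the claim, all terminals of $C$ lie in layer $j$, and the part of $C$ in that layer has demand at most $J\Lambda^j$. This part is connected, because $C$ enters the layer through a single link and does not reach layer $j-1$. It is the required set. ∎

We apply Lemma 2 to the recursive graph of Kortsarz and Nutov [7]. We need positive demands and an unrooted statement, so we include an analysis.

**Lemma 3.** *Consider a Set Cover instance of size at most $M$ that has $b\ge2$ elements and a cover by $q$ sets. For any integer $h\ge1$, one can construct in time $M^{O(h)}$ an input $(H,R,J)$ satisfying the hypotheses of Lemma 2, with the following property. Any connected set of demand at most $J$ with at least $\gamma|R|>0$ terminals yields at most $12q/\gamma$ sets that miss at most a fraction $2/(\gamma h)$ of the elements.*

*Proof.* Create a *hub* of demand $1$ for every string $\sigma$ of at most $h$ elements. The terminals are the strings of length $h$. For each hub $\sigma$ with $|\sigma|<h$ and each set $A$, create a *relay* $(\sigma,A)$ of demand $b^{h-|\sigma|}$. It is adjacent to $\sigma$ and to the hubs $\sigma e$ for $e\in A$. Put $J=3hqb^h$.

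All hubs, together with the relays of the sets in the cover, form a connected set of demand at most $2b^h+hqb^h\le J$. Every demand is less than $J$. So the hypotheses of Lemma 2 hold.

Let $C$ be a connected set as in the statement. Add a path from the empty string to one of its terminals, of demand at most $h+1+2b^h\le J$. Now $C$ contains the empty string and has demand at most $2J$. By connectivity, $\sigma e\in C$ implies that $C$ contains $\sigma$ and a relay $(\sigma,A)$ with $e\in A$.

Let $f_j$ be the fraction of hubs of length $j$ that lie in $C$, so that $1=f_0\ge\dots\ge f_h\ge\gamma$. For a non-terminal hub $\sigma\in C$, let $k_\sigma$ be the number of relays $(\sigma,A)$ in $C$, and let $\beta_\sigma$ be the fraction of elements $e$ with $\sigma e\notin C$. Summing over these hubs gives
$$\sum_\sigma b^{-|\sigma|}\ge\gamma h,\qquad \sum_\sigma b^{-|\sigma|}k_\sigma\le6hq,\qquad \sum_\sigma b^{-|\sigma|}\beta_\sigma=\sum_{j<h}(f_j-f_{j+1})\le1.$$
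Hence some $\sigma$ satisfies $k_\sigma/(6q)+h\beta_\sigma\le2/\gamma$. The sets $A$ with $(\sigma,A)\in C$ are as required. ∎

**Theorem 2.** *Consider general networks with demands encoded in binary.*

1. *For every constant $\alpha\in(0,1]$, no polynomial-time algorithm computes an $\alpha$-leximin-approximation, unless $\mathrm P=\mathrm{NP}$.*
2. *There is a constant $c$ such that no polynomial-time algorithm achieves $\alpha=c/\ln\ln n$ for all large $n$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.*

*Proof.* There is a constant $c_0>0$ such that approximating Set Cover within $c_0\ln M$ on instances of size $M$ is NP-hard [18]. We may assume that $M$ is large. By trying all values, we may also assume that the optimum $q$ is known.

Suppose that we can compute $\alpha$-leximin-approximations, and let $h>4/\alpha$. Lemmas 2 and 3, with $\gamma=\alpha/2$, give at most $24q/\alpha$ sets that miss at most a fraction $4/(\alpha h)$ of the elements. Repeat this on the uncovered elements until at most one remains, and cover that one separately. The resulting cover has size at most
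$$\frac{24q}{\alpha}\left(\frac{\ln M}{\ln(\alpha h/4)}+2\right).\tag{2}$$

For part 1, choose a constant $h$ with $\ln(\alpha h/4)\ge48/(c_0\alpha)$. The procedure runs in polynomial time, and (2) is at most $c_0q\ln M$.

For part 2, choose $h=\lceil\ln M\rceil$. The running time and the network sizes are $M^{O(\log M)}$, so $\ln\ln n\le3\ln\ln M$. We may therefore use $\alpha=c/(3\ln\ln M)$. For large $M$ we have $\ln(\alpha h/4)\ge\frac12\ln\ln M$, so (2) is at most $(288/c)\,q\ln M$. Take $c=288/c_0$. ∎

## 4 A Near-Linear FPTAS for Networks of Bounded Treewidth

**Theorem 3.** *Given $\epsilon\in(0,1)$ and an instance with $n$ agents, $m$ periods and treewidth $w$, one can deterministically compute, in the compressed form of Section 2:*

1. *a $(1-\epsilon)$-leximin-approximation, using $2^{O(w)}\tilde O(nm/\epsilon^4)$ arithmetic operations;*
2. *an allocation with at least $1-\epsilon$ times the maximum Nash welfare, using $2^{O(w)}\tilde O(nm/\epsilon^3)$ arithmetic operations.*

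*All numbers involved have length polynomial in the input size and $1/\epsilon$.*

The algorithm repeatedly serves a plan of nearly maximum price, and lowers each agent's price as her utility grows. It cannot afford to recompute this plan after each change, or even to read it. Section 4.1 shows how to update the plan locally, and Section 4.2 shows how to track utilities without reading it. Throughout, $\delta=1/\lceil6/\epsilon\rceil$.

### 4.1 Geographic Knapsack with Changing Values

Two partitions of a set $Y$ are *compatible* if merging their intersecting blocks produces the single block $Y$. We use the following result.

**Theorem 4** ([13, Theorem 3.7]). *Given a family $\mathcal A$ of weighted partitions of $Y$, one can find in time $|\mathcal A|\,2^{O(|Y|)}$ a subfamily $\mathcal A'$ of size at most $2^{|Y|}$ with the following property. Whenever a partition $\pi$ is compatible with a member of $\mathcal A$, it is compatible with a member of $\mathcal A'$ of no greater weight.*

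Only the order of the weights matters here, so rational weights can be replaced by their ranks.

By [14, 15], in time $2^{O(w)}n$ we can compute a rooted binary tree decomposition of $G$ with width $O(w)$, with $\nu=O(n)$ nodes, and with $D_0=O(\log 2n)$ levels. Add $s$ to every bag $X_z$. Let $\partial z$ be the intersection of $X_z$ with the bag of its parent, and let $\partial z=\{s\}$ at the root.

Node $z$ *owns* the agents in $X_z\setminus\partial z$, so each agent has exactly one owner. Let $N_z$ be the set of agents owned in the subtree of $z$. These agents occur in no bag outside that subtree, and all their neighbors lie in $N_z\cup\partial z$.

Fix prices $y_i\ge0$ and a period $t$. Give agent $i$ the value $v_i=y_ia_{it}$, and write $v(C)=\sum_{i\in C}v_i$. An *entry* at $z$ is a pair $(Y,C)$, with $s\in Y\subseteq\partial z$ and $C\subseteq N_z$, such that every component of $G[Y\cup C]$ meets $Y$. For each entry we store the demand and value of $C$, and the partition of $Y$ induced by these components.

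The *table* of $z$ is built from the tables of its children in three steps.

1. **Combine.** Enumerate all sets $W$ with $s\in W\subseteq X_z$, and all choices of one entry $(W\cap\partial z',C_{z'})$ from the table of each child $z'$. Form the pair
$$\Big(W\cap\partial z,\ (W\setminus\partial z)\cup\bigcup_{z'}C_{z'}\Big),$$
and keep it as a *candidate* if it is an entry. This test and the stored data can be computed from $G[W]$ and the children's stored data. The set itself is represented by $W\setminus\partial z$ and pointers to the chosen entries.

2. **Group.** Let $\mu_z=\max_{i\in N_z}v_i$, or $0$ if $N_z=\emptyset$. Values up to $\delta\mu_z/\nu$ form one class. Divide the remaining values, which are at most $n\mu_z$, into geometric classes of ratio $1+\delta/D_0$. Group the candidates by $Y$ and by class.

3. **Reduce.** Apply Theorem 4 to each group, with demands as weights. The surviving candidates form the table.

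There are $\tilde O(1/\delta)$ classes. Hence every table has size at most some bound $B=2^{O(w)}\tilde O(1/\delta)$ that does not depend on the prices. Building one table takes $2^{O(w)}\tilde O(1/\delta^2)$ operations.

**Lemma 4.** *The root table contains a feasible configuration with at least $1-2\delta$ times the maximum feasible value.*

*Proof.* Start with an optimal configuration $C=C^*$, and process the nodes in postorder. The *trace* of $C$ at $z$ is the pair $((C\cup\{s\})\cap\partial z,\ C\cap N_z)$. We keep $C$ feasible, and we ensure that its trace belongs to the table at every processed node that has no processed parent.

When $z$ is processed, the traces at its children are in their tables. Taking $W=(C\cup\{s\})\cap X_z$ shows that the trace $(Y,C\cap N_z)$ is formed in Step 1. It is an entry, because $G[C\cup\{s\}]$ is connected and a path can leave $N_z$ only through $\partial z$.

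For the same reason, every component of $G[(C\cup\{s\})\setminus N_z]$ meets $Y$. Let $\pi$ be the partition of $Y$ induced by these components. For any entry $(Y,C')$, replacing $C\cap N_z$ by $C'$ preserves connectivity exactly when the entry's partition is compatible with $\pi$.

By Theorem 4, the table contains such an entry in the same group as the trace and with no greater demand. Make this replacement. It preserves feasibility and does not affect traces in disjoint subtrees. Since the two entries are in the same class,
$$v(C')\ge\frac{v(C\cap N_z)}{1+\delta/D_0}-\frac{\delta\mu_z}{\nu}.$$

The multiplicative loss occurs once per level and the additive loss once per node. By induction up the tree, the final value is at least
$$(1+\delta/D_0)^{-D_0}\,v(C^*)-\delta\max_i v_i.$$
Every agent of positive value lies in some feasible configuration, so $\max_iv_i\le v(C^*)$. Also $(1+\delta/D_0)^{-D_0}\ge1-\delta$. The lemma follows. ∎

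Now take one copy of the decomposition for each period. Above the root of each copy, put a node with a single entry, which points to the most valuable feasible root entry. Join these $m$ nodes by a balanced binary tree. Each of its internal nodes has a single entry, which points to the entries of its children.

The resulting tree has $D=O(\log(2nm))$ levels and the following properties.

* Each entry $e$ represents a set $P(e)$ of pairs. This set is the disjoint union of $O(w)$ *own pairs* and the sets of at most two entries to which $e$ points.
* Let $F_i$ consist of the $m$ owners of agent $i$ and all their ancestors. Then $|F_i|\le mD$, and only the tables at $F_i$ depend on $y_i$ or contain pairs of $i$. A given pair lies in $P(e)$ for at most $DB$ entries $e$.
* By Lemma 4, the top entry $e_0$ represents a plan such that
$$\sum_i y_iu_i(P(e_0))\ge(1-2\delta)\sum_i y_iu_i(\mathbf x)\quad\text{for every allocation }\mathbf x.\tag{3}$$

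### 4.2 From Geographic Knapsack to Leximin

The algorithm has an integer parameter $r\ge1$. Put $\kappa=\delta/(3r)$ and $Z=mDB$. Each agent $i\in N^+$ has a *credit* $c_i$, an *estimate* $g_i$, and the price $y_i=g_i^{-r}$. All other agents have price $0$.

Each entry $e$ in a current table has a *pending time* $\tau(e)$, which is $0$ when the entry is created. It also has a *rate*
$$\rho(e)=\max\{a_{it}/(\kappa g_i):(i,t)\in P(e),\ i\in N^+\},$$
where an empty maximum is $0$. The rate is computed when the entry is created, from its own pairs and the rates of the entries it points to.

To *push* $e$ means to do the following. Add $\tau(e)a_{it}$ to $c_i$ for each own pair $(i,t)$ with $i\in N^+$. Add $\tau(e)$ to the pending time of each entry that $e$ points to. Then set $\tau(e)=0$.

> **Algorithm 1.**
>
> 1. For each $i\in N^+$, record the plan $Q_i$ with duration $1/n$, and set $c_i=g_i=b_i/n$. Build all tables and set $T=0$.
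> 2. While $T<1/\delta$, perform the first applicable rule:
>    * **(R1)** If some entry $e$ has $\tau(e)\rho(e)\ge1/Z$, push it.
>    * **(R2)** If some agent has $c_i\ge(1+\kappa)g_i$, push all entries at the nodes of $F_i$, from the top down. Multiply $g_i$ by $1+\kappa$, and rebuild the tables of $F_i$ from the bottom up.
>    * **(R3)** Let $\theta=\min\{1/(Z\rho(e_0)),\ 1/\delta-T\}$. Record the plan $P(e_0)$ with duration $\theta$, and add $\theta$ to $\tau(e_0)$ and to $T$.
> 3. Return the recorded plans, with their durations scaled to sum to $1$.

A plan is recorded by storing a pointer to it. Replaced entries stay in memory for this purpose, but take no further part in the algorithm. By (3), the top plan has positive value, so $\rho(e_0)>0$.

For the analysis, let $U_i$ be $b_i/n$ plus the sum of $\theta\,u_i(P(e_0))$ over all applications of R3 so far. The next lemma shows that the estimates track these quantities.

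**Lemma 5.** *Throughout the algorithm, $g_i\le c_i\le U_i\le(1+3\kappa)g_i$ for every $i\in N^+$.*

*Proof.* Pushes and applications of R3 preserve the identity
$$U_i=c_i+\sum_e\tau(e)\,u_i(P(e)).\tag{4}$$
So does rebuilding, since both the removed and the new entries have pending time $0$. Thus $c_i\le U_i$. The condition of R2 preserves $g_i\le c_i$.

Only R3 can violate the last inequality. When it is applied, R1 is not applicable, so $\tau(e)a_{it}<\kappa g_i/Z$ whenever $(i,t)\in P(e)$. For a fixed $i$ there are at most $mDB=Z$ such combinations of $e$ and $t$. Hence the sum in (4) is at most $\kappa g_i$. Since R2 is not applicable either, $c_i<(1+\kappa)g_i$. Finally, the step adds at most $\theta m\rho(e_0)\kappa g_i\le\kappa g_i$ to $U_i$. ∎

**Lemma 6.** *Algorithm 1 terminates after $2^{O(w)}\tilde O(nmr/\delta^3)$ operations.*

*Proof.* We have $b_i/n\le g_i\le U_i\le b_i(1/n+1/\delta)$. So each estimate takes at most
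$$K=1+\log_{1+\kappa}(1+n/\delta)=\tilde O(r/\delta)$$
values. Hence R2 is applied at most $nK$ times, and each application handles at most $mD$ tables. This costs $2^{O(w)}\tilde O(nmr/\delta^3)$ in total, a bound that also covers Step 1.

Charge each application of R1 to an agent $i$ whose pair attains $\rho(e)$. Consider a maximal stretch of the run during which $g_i$ is constant. Let $\mathrm{ht}(e)\in\{1,\dots,D\}$ be $D$ minus the depth of the node of $e$, and define
$$\Psi_i=\sum_e\mathrm{ht}(e)\,\tau(e)\,u_i(P(e))\ \ge0.$$
Pushing $e$ decreases $\Psi_i$ by at least $\tau(e)u_i(P(e))$. For a push charged to $i$, this is at least $\kappa g_i/Z$.

At the start of the stretch, $\Psi_i\le D(U_i-g_i)$, by (4) and Lemma 5. Afterwards $\Psi_i$ grows only through R3, by $D$ times the growth of $U_i$. By Lemma 5, its initial value plus its total growth is at most $3D\kappa g_i$. So at most $3DZ$ pushes are charged to $i$ during the stretch.

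Thus R1 is applied at most $3DZnK=2^{O(w)}\tilde O(nmr/\delta^2)$ times, at cost $O(w)$ each. Every application of R3, except the last, is immediately followed by one of R1. To find applicable rules, we maintain lists of the entries and agents that satisfy the conditions of R1 and R2. This costs $O(1)$ per changed quantity. ∎

For $\mathbf u\in\mathbb R_{>0}^{N^+}$ and $r>1$, define the power mean
$$\Phi_r(\mathbf u)=\Big(\frac1{|N^+|}\sum_{i\in N^+}u_i^{1-r}\Big)^{1/(1-r)},$$
and let $\Phi_1$ be the geometric mean. Extend both by $0$ to vectors with a zero coordinate. Each $\Phi_r$ is non-decreasing, concave and homogeneous of degree one. Its gradient at a positive vector $\mathbf u$ is a positive multiple of $(u_i^{-r})_i$.

**Lemma 7.** *The output $\mathbf x$ satisfies $\Phi_r(\mathbf u(\mathbf x))\ge(1-4\delta)\,\Phi_r(\mathbf u(\mathbf x^*))$ for every allocation $\mathbf x^*$.*

*Proof.* Write $\mathbf u^*=\mathbf u(\mathbf x^*)$. View an application of R3 as moving the vector $\mathbf U$ for time $\theta$ with velocity $\mathbf u(P)$, where $P=P(e_0)$. The bounds of Lemma 5 hold along this segment. Since $(1+3\kappa)^{-r}\ge1-\delta$, they give
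$$(1-\delta)y_i\le U_i^{-r}\le y_i.$$
Together with (3), this yields $\sum_iU_i^{-r}u_i(P)\ge(1-3\delta)\sum_iU_i^{-r}u_i^*$. Therefore
$$\frac{d}{dT}\Phi_r(\mathbf U)=\nabla\Phi_r(\mathbf U)\cdot\mathbf u(P)\ge(1-3\delta)\,\nabla\Phi_r(\mathbf U)\cdot\mathbf u^*\ge(1-3\delta)\,\Phi_r(\mathbf u^*).$$
The last step uses concavity and Euler's identity $\nabla\Phi_r(\mathbf U)\cdot\mathbf U=\Phi_r(\mathbf U)$.

Integrating up to $T=1/\delta$ gives $\Phi_r(\mathbf U)\ge(1-3\delta)\Phi_r(\mathbf u^*)/\delta$ at termination. The recorded durations sum to at most $1+1/\delta$, so $u_i(\mathbf x)\ge U_i/(1+1/\delta)$. The lemma follows because $(1-3\delta)/(1+\delta)\ge1-4\delta$. ∎

*Proof of Theorem 3.* Part 2 follows from Lemmas 6 and 7 with $r=1$.

For part 1, take $r=1+\lceil\log_2(2n)\rceil/\delta$. Then
$$\min_iu_i\le\Phi_r(\mathbf u)\le n^{1/(r-1)}\min_iu_i\le2^\delta\min_iu_i.$$
Apply Lemma 7 with an egalitarian-optimal $\mathbf x^*$ to obtain
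$$\lambda(\mathbf x)\ge2^{-\delta}(1-4\delta)\lambda^*\ge(1-5\delta)\lambda^*>(1-\epsilon)\lambda^*.$$
By Lemma 1, $\mathbf x$ is a $(1-\epsilon)$-leximin-approximation. Lemma 6 gives the number of operations.

It remains to bound the lengths of the numbers. Every estimate has the form $(b_i/n)(1+\kappa)^k$ with $k\le K$. So estimates, prices, rates and class boundaries have polynomial length. Every duration in R3, except the last, has the form $\kappa g_i/(Za_{it})$. These numbers have a common denominator of polynomial length. Hence the last duration, the pending times and the credits have polynomial length too. ∎

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$. A minor-closed class of networks admits an FPTAS for leximin if and only if it has bounded treewidth. This holds both in the basic model and with $m$ periods.*

*Proof.* Bounded treewidth suffices by Theorem 3. A minor-closed class of unbounded treewidth contains every planar graph [19], so Theorem 1 applies to it. ∎

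## 5 Conclusion and Future Work

The FPTAS for trees extends to bounded treewidth and time-dependent instances, and it can be made to use a near-linear number of operations. Unless $\mathrm P=\mathrm{NP}$, it extends to no other minor-closed class, and general networks admit no constant factor. Three directions remain open.

**Small Demands.** Theorem 2 uses exponentially large demands. For polynomially bounded demands we rule out only an FPTAS. Is a constant factor achievable on general networks in that case?

**Stronger Approximation Notions.** Lemma 1 shows that the notion of [1, 2], which we also use, is essentially determined by the smallest utility in $N^+$. Our algorithm gives no guarantee under more demanding notions, such as that of [6]. Which of them can be achieved efficiently on trees?

**Dependence on the Accuracy.** Can the factor $\epsilon^{-4}$ be reduced while the dependence on $n$ stays near-linear?
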